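\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\TT{{\cal T}}
\def\sgn{{\rm sgn}}
\def\Span{{\rm span}}
\def\1{\mbox{1\hspace{-.25em}I}}

\begin{document}

\title{On Asymptotically Parameter Free Empirical Processes with Inefficient
Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider goodness of fit tests of a parametric hypothesis and ask when the
estimator can be chosen so that the limit law of the empirical process does
not depend on the unknown parameter. For independent real observations from a
smooth regular family and regular asymptotically linear estimators we give a
necessary and sufficient condition. It holds for some explicit families with
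two and three parameters which are not generated by a group and for which
efficient estimators fail. The main result is that it never holds with four or
more parameters, under a nondegeneracy condition satisfied by all regular
analytic families. For regular ergodic diffusion processes, no
$\sqrt T$-consistent estimator gives a parameter free limit of the normalized
empirical distribution function outside the shift-scale models.
\end{abstract}

\section{Introduction}

We study goodness of fit (GoF) tests of a parametric hypothesis for two models
of observations. In the first model $X_1,\ldots,X_n$ are independent real
random variables. Under the basic hypothesis ${\cal H}_0$ they have the
distribution function $F(\vartheta,x)$, the density $f(\vartheta,x)$ and the
quantile function $Q(\vartheta,t)$, where $\vartheta\in\Theta\subset\RR^d$ is
unknown. In the second model we observe an ergodic diffusion process
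\begin{equation}\label{sde}
{\rm d}X_t=S(\vartheta,X_t)\,{\rm d}t+\sigma(X_t)\,{\rm d}W_t,\qquad 0\le t\le T,
\end{equation}
and $F,f,Q$ correspond to its invariant law.

Let $\hat F_n$ be the empirical distribution function in the first model and
let $\hat\vartheta_n$ be an estimator. The Cram\'er-von Mises,
Kolmogorov-Smirnov, Kuiper and Watson statistics are continuous functionals of
the process
$$
\eta_n(t)=\sqrt n\left(\hat F_n\big(Q(\hat\vartheta_n,t)\big)-t\right),\qquad 0<t<1 .
$$
We call this process {\it asymptotically parameter free} (APF) if its limit law
is the same for all $\vartheta\in\Theta$. Each of these tests then has a
threshold $c_\varepsilon$, which can be tabulated once, giving the limit error
$\varepsilon$ for all $\vartheta$.

Let us recall what is known. The limit of $\eta_n$ was described by Darling
\cite{Dar}, Kac, Kiefer and Wolfowitz \cite{KKW} and Durbin \cite{Dur}. In
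general it depends on $\vartheta$ and on the estimator. The dependence on
$\vartheta$ disappears for shift and scale parameters with equivariant
estimators \cite{DJ}, and for models which reduce to these by a change of
variable \cite{M10}, \cite{MM}. For diffusion processes, APF tests were
obtained by Negri and Zhou \cite{NZ} for a shift parameter, and by Kutoyants
\cite{Kut13} for the trend $-\beta\,\sgn(x-\alpha)|x-\alpha|^\gamma$. The latter
work asks for other models with APF tests. All these examples are generated by
a group of transformations, and by the classical theorem of Lie a Lie group
acting transitively and effectively on the line has at most three parameters.
For other models one transforms the process itself \cite{Kh}, \cite{KK}.

The estimator, however, is at our disposal, and its influence function can be
chosen separately at each $\vartheta$. One may hope to use this freedom to
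compensate for the lack of symmetry. We find how far this is possible for
smooth regular families and regular asymptotically linear estimators.
\begin{itemize}
\item Proposition \ref{P1} characterizes the families for which some such
estimator makes $\eta_n$ APF.
\item A group is not needed. Theorem \ref{T1} gives analytic families with
$d=2$ and $d=3$ which are not generated by a group. For them $\eta_n$ is not APF
with an efficient estimator, but it is APF with an estimator whose efficiency
is at least $80\%$.
\item Nevertheless Lie's bound remains true. Theorem \ref{T2}, our main result,
shows that for $d\ge4$ no estimator of this class makes $\eta_n$ APF. It assumes
that a certain Wronskian is not identically zero, which is automatic for
analytic families.
\item For regular diffusion processes the choice of the estimator does not help
at all: by Proposition \ref{P2} only shift-scale models are possible.
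\end{itemize}
These statements concern the law of the whole limit process. We do not study
when a single functional of it is parameter free.

The use of Lie's differential equations to recognize invariant statistical
models goes back to Brillinger \cite{Br}. In Theorem \ref{T2} there is no group,
only a moving space of vector fields inside a fixed finite dimensional space.
For polynomial vector fields such equations are studied in the theory of
foliations \cite{CL}; our vector fields are arbitrary. We borrow from the theory
of linear series \cite{EH} the idea of treating zeros of Wronskians as
hyperplane sections. The last case of the proof uses Cartan's triality.

\section{Preliminaries}

Below $\partial_j$ is the derivative in $\vartheta_j$, and the prime is the
derivative in the other variable. We assume the following regularity condition.

\medskip
${\cal R}.$ {\it The set $\Theta$ is open and connected. The map
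$\vartheta\mapsto\sqrt{f(\vartheta,\cdot)}\in L_2(\RR)$ is injective and
continuously differentiable, and the Fisher information ${\rm I}(\vartheta)$ is
nondegenerate. The function $Q$ is infinitely differentiable on
$\Theta\times(0,1)$ and $Q'>0$.}
\medskip

Let $H$ be the Hilbert space of absolutely continuous functions $u$ on $[0,1]$
with $u(0)=u(1)=0$ and $u'\in L_2$, with the scalar product
$\langle u,v\rangle=\int_0^1u'v'\,{\rm d}t$. Put
$$
g_j(\vartheta,t)=(\partial_jF)(\vartheta,Q(\vartheta,t))
=-\frac{\partial_jQ(\vartheta,t)}{Q'(\vartheta,t)},\qquad
V_\vartheta=\Span(g_1,\ldots,g_d)\subset H .
$$
The functions $g_j'$ are the scores. Hence the Gram matrix of the $g_j$ is
${\rm I}(\vartheta)$ and $\dim V_\vartheta=d$.

An estimator is called {\it regular asymptotically linear} if for every
$\vartheta$
\begin{equation}\label{ral}
\sqrt n(\hat\vartheta_n-\vartheta)=\frac1{\sqrt n}\sum_{i=1}^n
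\phi'\big(\vartheta,F(\vartheta,X_i)\big)+o_P(1),\qquad
\langle\phi_j,g_l\rangle=\delta_{jl},
\end{equation}
with some $\phi(\vartheta,\cdot)\in H^d$. No continuity of $\phi$ in $\vartheta$
is required. The estimator is efficient if and only if the $\phi_j$ span
$V_\vartheta$.

Under ${\cal R}$ the function $F$ is differentiable in $\vartheta$ uniformly in
$x$. Therefore for any $\sqrt n$-consistent estimator we have, uniformly in $t$,
the classical expansion (cf.\ \cite{Dur})
\begin{equation}\label{exp}
\eta_n(t)=B_n(t)-\sum_{j=1}^dg_j(\vartheta,t)\,\sqrt n(\hat\vartheta_{n,j}-\vartheta_j)+o_P(1),
\end{equation}
where $B_n$ is the empirical process of the uniform variables
$F(\vartheta,X_i)$. Under \eqref{ral} it gives
\begin{equation}\label{lim}
\eta_n\Longrightarrow\eta_\vartheta=B-\sum_{j=1}^dg_j\int_0^1\phi_j'\,{\rm d}B,
\end{equation}
where $B$ is a Brownian bridge.

Suppose that $X_i=G(\vartheta,Z_i)$, where $G(\vartheta,\cdot)$ is increasing and
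$Z_i$ has a fixed distribution function $F_0$ with density $p$. Then
\begin{equation}\label{G}
g_j(\vartheta,F_0(z))=-p(z)\,\frac{\partial_jG(\vartheta,z)}{G'(\vartheta,z)} .
\end{equation}
We say that the family is {\it generated by a group} if it has such a
representation with $G(\vartheta,\cdot)$ running through an open subset of a Lie
group of increasing transformations. In this case the vector fields
$\partial_jG/G'$ span the Lie algebra of the group for every $\vartheta$, so
$V_\vartheta$ does not depend on $\vartheta$.

Denote $[u,v]=uv'-u'v$. Differentiating $\partial_jF=g_j(\vartheta,F)$ and
comparing the mixed derivatives, we obtain
$[g_i,g_j]=\partial_jg_i-\partial_ig_j$. For a vector field
$\xi=\sum\xi_j\partial_j$ on $\Theta$ put $g(\xi)=\sum\xi_jg_j$. The last
equality becomes
\begin{equation}\label{mc}
[g(\xi),g(\zeta)]=\zeta g(\xi)-\xi g(\zeta)+g(\xi\zeta-\zeta\xi).
\end{equation}

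The next condition is used in Theorem \ref{T2} only.

\medskip
${\cal ND}.$ {\it The Wronskian
$\det\big(g_j^{(i-1)}(\vartheta,t)\big)_{i,j\le d}$ is different from zero at
one point $(\vartheta,t)$ at least.}
\medskip

If $Q$ is real analytic, then ${\cal ND}$ follows from ${\cal R}$, because the
Wronskian of linearly independent analytic functions is not identically zero.

\section{Asymptotically Parameter Free Tests}

We start with the criterion. The star denotes the adjoint operator.

\begin{proposition}\label{P1}
Let ${\cal R}$ hold. A regular asymptotically linear estimator which makes
$\eta_n$ APF exists if and only if there are a $d$-dimensional subspace
$\Phi\subset H$ and linear maps $R_\vartheta:\Phi\to\Phi^\perp$ such that
\begin{equation}\label{crit}
V_\vartheta=\{x+R_\vartheta x:\ x\in\Phi\},\qquad R_\vartheta R_\vartheta^*=C,
\end{equation}
where the operator $C$ does not depend on $\vartheta$. The estimator can then be
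chosen with limit covariance at most $(1+\|C\|)\,{\rm I}(\vartheta)^{-1}$.
\end{proposition}
{\bf Proof.} Let \eqref{ral} hold. Put $\Phi=\Span(\phi_1,\ldots,\phi_d)$ and
$Pu=u-\sum_j\langle\phi_j,u\rangle g_j$. If $e_t\in H$ represents the value at
$t$, then by \eqref{lim}
$$
\Ex\,\eta_\vartheta(s)\eta_\vartheta(t)=\langle PP^*e_s,e_t\rangle .
$$
Thus the law of $\eta_\vartheta$ and the operator $PP^*$ determine each other.
Since $\langle\phi_j,g_l\rangle=\delta_{jl}$, the space $V_\vartheta$ is the
graph of a map $R:\Phi\to\Phi^\perp$. For $x\in\Phi$ and $y\in\Phi^\perp$ we have
$$
P(x+y)=y-Rx,\qquad PP^*(x+y)=y+RR^*y .
$$
Hence $\eta_n$ is APF if and only if both $\Phi$ and $RR^*$ do not depend on
$\vartheta$. This proves the necessity.

Conversely, let \eqref{crit} hold and let $\chi_1,\ldots,\chi_d$ be an
orthonormal basis of $\Phi$. The matrix
$D(\vartheta)=(\langle\chi_j,g_l\rangle)$ is invertible. It is continuous,
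because the $g_l$ vary smoothly in the finite dimensional space
$\Phi\oplus{\rm Im}\,C$. Take a $\sqrt n$-consistent estimator
$\bar\vartheta_n$ (\cite{BKRW}, Theorem 2.5.1), rounded to the grid
$n^{-1/2}\mathbb{Z}^d$, and use Le Cam's one-step correction
$$
\hat\vartheta_n=\bar\vartheta_n+D(\bar\vartheta_n)^{-1}\,\frac1n\sum_{i=1}^n
\chi'\big(F(\bar\vartheta_n,X_i)\big).
$$
For nonrandom $\vartheta_n=\vartheta+u_n/\sqrt n$ with bounded $u_n$ we have
$$
\frac1{\sqrt n}\sum_{i=1}^n\left[\chi'(F(\vartheta_n,X_i))-\chi'(F(\vartheta,X_i))\right]
=-D(\vartheta)u_n+o_P(1).
$$
For $\chi\in C^2[0,1]$ this follows from \eqref{exp} by integration by parts. In
general we approximate $\chi$ in $H$ by smooth functions. The two remainder sums
are centered with small variances under $\vartheta_n$ and $\vartheta$
respectively, and these two sequences of laws are contiguous. The rounding
allows us to put $\vartheta_n=\bar\vartheta_n$. We obtain \eqref{ral} with
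$\phi=D^{-1}\chi$, so $\eta_n$ is APF. The limit covariance is $(D^*D)^{-1}$, and
${\rm I}(\vartheta)=D^*(1+R^*R)D\le(1+\|C\|)D^*D$. \hfill$\square$

\medskip
For an efficient estimator $\Phi=V_\vartheta$. Therefore it cannot give an APF
process when $V_\vartheta$ depends on $\vartheta$.

\subsection{Case $d\le3$.}

If $d=1$, then \eqref{crit} determines $R_\vartheta$ up to the sign, and by
continuity $V_\vartheta$ is constant. So inefficient estimators give no new
families. The situation changes for $d=2$ and $d=3$.

Let $Z$ have the density $p=h^2$, where
$$
h(z)=c\int_0^1(1-u)^2\cos\frac{uz}2\,{\rm d}u=8c\,\frac{z-2\sin(z/2)}{z^3}>0
$$
and $c$ is the normalizing constant. The first family has the parameters
$\alpha\in\RR$, $\lambda>0$, and is given by
\begin{equation}\label{ex2}
X=\alpha+\int_0^Z\frac{{\rm d}z}{b_\lambda(z)},\quad
b_\lambda(z)=\sinh\lambda\,\cos(z-\lambda)+\cosh\lambda\,\big(\sqrt2+\sin(z-\lambda)\big).
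\end{equation}
Note that $b_\lambda>0$. The second family has the parameters $\alpha\in\RR$,
$\beta>0$, $\gamma\in\RR$, and is given by
\begin{equation}\label{ex3}
\tau(X)=\alpha+\beta\,\tau(Z+\gamma),\qquad \tau(y)=3\tan\frac y2+\tan^3\frac y2 .
\end{equation}
Here $X$ is taken in the same interval $((2j-1)\pi,(2j+1)\pi)$ as $Z+\gamma$.

\begin{theorem}\label{T1}
The families \eqref{ex2} and \eqref{ex3} satisfy ${\cal R}$ and have positive
analytic densities on $\RR$. They are not generated by a group, and with an
efficient estimator $\eta_n$ is not APF. For each of them $\eta_n$ is APF with
some regular asymptotically linear estimator whose limit covariance is at most
$\frac54\,{\rm I}(\vartheta)^{-1}$.
\end{theorem}
{\bf Proof.} Following \eqref{G}, we identify a trigonometric polynomial $v(z)$
with the function $F_0(z)\mapsto p(z)v(z)$ in $H$. Then
$$
\langle u,v\rangle=\int_{-\infty}^{\infty}(u'h+2uh')(v'h+2vh')\,{\rm d}z .
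$$
The Fourier transforms of $h^2$, $hh'$ and $h'^2$ are continuous and supported
in $[-1,1]$, so they vanish at all nonzero integers. Moreover $\int hh'=0$ and,
by Parseval's equality, $I_0=4\int h'^2=1/21$. Hence the functions
$1,\cos jz,\sin jz$ are orthogonal in $H$, with
$$
\|1\|^2=I_0,\qquad \|\cos jz\|^2=\|\sin jz\|^2=\frac{I_0+j^2}2 .
$$

Consider \eqref{ex2}. Put $y=z-\lambda$ and $e=\sqrt2\tanh\lambda\,\cos y$.
Direct calculation gives
$$
\partial_\lambda b_\lambda=\sqrt2\,\sinh\lambda\,\big(1+\sqrt2\sin y\big)=-[b_\lambda,e],
$$
that is, $\partial_\lambda(1/b_\lambda)=(e/b_\lambda)'$. Therefore
$\partial_\alpha G/G'=b_\lambda$, while $\partial_\lambda G/G'$ differs from $e$
by a multiple of $b_\lambda$. Thus
$$
V_\vartheta=\Span\big(\cos y,\ \sin y+\sqrt2\big).
$$
This is \eqref{crit} with $\Phi=\Span(\cos z,\sin z)$. The operator $C$ is the
projection on the constants multiplied by $4I_0/(I_0+1)=2/11$.

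Consider \eqref{ex3} and put $y=z+\gamma$. We have
$$
\frac1{\tau'(y)}=\frac{3+4\cos y+\cos2y}{12},\qquad
\frac{\tau(y)}{\tau'(y)}=\frac{4\sin y+\sin2y}6 .
$$
The map $y\mapsto\tau^{-1}(\alpha+\beta\tau(y))$ is the composition of the flows
of these two vector fields at the times $\alpha$ and $\ln\beta$. So it is a
diffeomorphism of $\RR$, analytic in all variables, and \eqref{G} gives
$$
V_\vartheta=\Span\big(1,\ 4\cos y+\cos2y,\ 4\sin y+\sin2y\big).
$$
This is \eqref{crit} with $\Phi=\Span(1,\cos z,\sin z)$ and
$$
R_\vartheta1=0,\qquad R_\vartheta\cos z=\tfrac14\cos(2z+\gamma),\qquad
R_\vartheta\sin z=\tfrac14\sin(2z+\gamma).
$$
Now $C$ is the projection on $\Span(\cos2z,\sin2z)$ multiplied by
$\frac{I_0+4}{16(I_0+1)}=\frac{85}{352}$.

Both families are identifiable. In the first one $G'$ determines $\lambda$, and
then $G(0)=\alpha$. In the second one $G^{-1}(\pi)=\pi-\gamma$ determines
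$\gamma$, and then $\alpha,\beta$ are found from \eqref{ex3}. The densities are
positive and analytic, and the Fisher information is continuous and
nondegenerate. Hence ${\cal R}$ holds (\cite{BKRW}, Proposition 2.1.1). In both
cases $V_\vartheta$ depends on $\vartheta$ and $\|C\|<1/4$. It remains to apply
Proposition~\ref{P1}. \hfill$\square$

\subsection{Case $d\ge4$.}

Our main result is

\begin{theorem}\label{T2}
Let the conditions ${\cal R}$ and ${\cal ND}$ hold and let $d\ge4$. Then for
every regular asymptotically linear estimator the limit law of $\eta_n$ depends
on $\vartheta$. In particular, this is true for every family with $d\ge4$ which
satisfies ${\cal R}$ and has an analytic quantile function.
\end{theorem}

In the rest of this subsection we suppose that $d\ge4$ and that \eqref{crit}
holds, and we look for a contradiction. We may replace $\Theta$ by a smaller
open set at any moment. The index $\vartheta$ is often omitted.

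\subsubsection{The Quadratic Form}

Let $r\le d$ be the rank of $C$. All $V_\vartheta$ lie in the space
$L=\Phi\oplus{\rm Im}\,C$ of dimension $d+r$. It carries the nondegenerate
symmetric form
$$
q(x+y,\tilde x+\tilde y)=\langle x,\tilde x\rangle-\langle C^{-1}y,\tilde y\rangle .
$$
The $q$-orthogonal complement of $V$ is $N=\{R^*C^{-1}y+y:\ y\in{\rm Im}\,C\}$.
As $RR^*=C$, we have
\begin{equation}\label{N}
N\subset V,\qquad \dim N=r .
\end{equation}
This is the only consequence of \eqref{crit} which we use.

By ${\cal ND}$ we can shrink $\Theta$ and choose an interval $J$ such that the
Wronskian of $V_\vartheta$ has no zeros on $\Theta\times J$. Then restriction to
$J$ is injective on each $V_\vartheta$, and we keep the notation $V_\vartheta$
for the restricted space. Let $E$ be the span of all these restricted spaces and
$$
m=\dim E\le d+r\le2d .
$$
We choose $\Theta$ and $J$ so that further shrinking does not decrease $m$. If a
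Wronskian vanishes on an interval, the functions are linearly dependent on a
subinterval. So we can assume that the Wronskian of $E$ has no zeros on $J$. By
\eqref{mc},
\begin{equation}\label{VV}
[V_\vartheta,V_\vartheta]\subset E .
\end{equation}

For $u=g(\xi)\in V$ let $A(u):V\to E/V$ be the derivative of $V_\vartheta$ in
the direction $\xi$. This means that $A(u)v=\xi v$ modulo $V$ for any smooth
$v(\vartheta)\in V_\vartheta$. By \eqref{mc},
\begin{equation}\label{A}
A(v)u-A(u)v=[u,v]\quad\mbox{modulo }V .
\end{equation}
Denote by $\TT$ the image and by $K\subset V$ the kernel of $u\mapsto A(u)$. We
can assume that $k=\dim\TT$ is constant. By the constant rank theorem we can
assume also that $\Theta$ is a cube and that $V_\vartheta$ depends only on
$\vartheta_1,\ldots,\vartheta_k$. The sets on which these coordinates are fixed
will be called {\it fibres}. The spaces $V$ and $\TT$ are constant on the fibres.
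The space $K$ has dimension $d-k$ and consists of the $g(\zeta)$ with $\zeta$
tangent to the fibre.

The same construction before the restriction to $J$ gives maps
$\tilde A(u):V\to L/V$, which also satisfy \eqref{A}. The form $q$ identifies
$L/V$ with the dual of $N$. Differentiating $q(x,y)=0$ for
$x(\vartheta),y(\vartheta)\in N_\vartheta$, we see that
\begin{equation}\label{alt}
(x,y)\mapsto q\big(\tilde A(u)x,y\big)\quad\mbox{is an alternating form on }N .
\end{equation}
This has two consequences.
\begin{enumerate}
\item[(a)] If the restriction of $\tilde A(u)$ to $N$ has rank at most one, then
it is zero.
\item[(b)] Let the unrestricted space $V$ be the same at two points of $\Theta$,
and let $\Sigma$ be the difference of the maps $\tilde A$ at these points. Then
$\Sigma(u)v=\Sigma(v)u$ for $u,v\in V$, and $\Sigma(x)y=0$ for $x,y\in N$.
\end{enumerate}
Indeed, an alternating form has even rank, which gives (a). The symmetry in (b)
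follows from \eqref{A}. The form $q(\Sigma(x)y,z)$ on $N^3$ is then symmetric in
$x,y$ and alternating in $y,z$, so it vanishes.

\begin{lemma}\label{L1}
Let $m\ge2d-1$. Then two linearly independent elements of $\TT$ cannot have the
same one-dimensional image. Moreover, either $K$ is constant on the fibres, or
$r=d-1$, $m=2d-1$ and restriction to $J$ identifies $L$ with $E$.
\end{lemma}
{\bf Proof.} We have $r\ge d-1$. If $r=d-1$, then $m=\dim L$ and $L$ is
identified with $E$. By (a), all elements of $\TT$ of rank one have the same
kernel $N$. So two of them with the same image are proportional.

Let $r=d$, so that $N=V$. Restriction to $J$ annihilates at most one line in the
span of the unrestricted spaces. Thus $A(u)$ is obtained from $\tilde A(u)$ by
factoring out at most one line of its target. By (a), $A(u)=0$ implies
$\tilde A(u)=0$. If $A(u)$ and $A(v)$ have the same one-dimensional image, then
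the alternating forms $\tilde A(u)$ and $\tilde A(v)$ have their images in the
same plane. Hence they are proportional. Finally, the unrestricted space $V$ is
constant on the fibres. By (b) the same is true for $\tilde A$ and for its kernel
$K$. \hfill$\square$

\subsubsection{Zeros of Wronskians}

Here we complexify $E$ and use two standard facts. A complex projective variety
of dimension at least $j$ meets the intersection of any $j$ hyperplanes. A
variety which contains a smooth $j$-dimensional manifold of real points has
dimension at least $j$.

The nonzero elements of an $l$-dimensional subspace $U\subset E$ have exactly
$l$ different orders of vanishing at a point $t\in J$. For $U=E$ these orders
are $0,\ldots,m-1$. We say that $U$ is {\it ramified} at $t$ if its orders are
not $0,\ldots,l-1$. This means that its Wronskian vanishes at $t$, which is one
linear equation in the Pl\"ucker coordinates of $U$. We shall use repeatedly the
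rule
\begin{equation}\label{ord}
\mbox{if $u,v$ have orders $i\ne j$, then $[u,v]$ has order $i+j-1$.}
\end{equation}
Put $\mathfrak n(U)=\{b\in U:\ [b,U]\subset U\}$.

\begin{lemma}\label{L2}
Let $U_\vartheta\subset E$ be a smooth family of subspaces of dimension $l$.
\begin{enumerate}
\item[\rm(i)] If $l\ge2$ and $\mathfrak n(U_\vartheta)\ne0$ for all $\vartheta$,
then the map $\vartheta\mapsto U_\vartheta$ has rank at most one.
\item[\rm(ii)] If $l\ge3$ and $\dim\mathfrak n(U_\vartheta)\ge2$ for all
$\vartheta$, then $U_\vartheta$ is locally constant.
\end{enumerate}
\end{lemma}
{\bf Proof.} Let $U$ be ramified at $t$. Then every $b\in\mathfrak n(U)$ vanishes
at $t$. Otherwise, by \eqref{ord}, the set of orders of $U$ would contain $i-1$
together with each $i\ge1$.

Suppose further that some $b\in\mathfrak n(U)$ has order $j\ge2$. Another order
$i\ge2$ would produce infinitely many orders $i+\nu(j-1)$. So all orders of $U$
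belong to $\{0,1,j\}$. If $l\ge3$, then $0$ and hence $j-1$ are orders. This gives
$j=2$, and $U$ is not ramified. Thus for $l\ge3$ no nonzero element of
$\mathfrak n(U)$ has a double zero at a ramification point.

The sets $Y_i=\{U:\dim\mathfrak n(U)\ge i\}$ are closed subvarieties of the
Grassmannian. If $l\ge3$ and $\dim Y_2\ge1$, then some $U\in Y_2$ is ramified at
$t$. Two independent elements of $\mathfrak n(U)$ vanish at $t$, and some
combination of them has a double zero. This contradiction proves (ii).

If $\dim Y_1\ge2$, then for each $s\ne t$ some $U\in Y_1$ is ramified at both $s$
and $t$. The elements of $\mathfrak n(U)$ vanish at both points. Let $s\to t$. By
compactness we get $U\in Y_1$, ramified at $t$, and a nonzero
$b\in\mathfrak n(U)$ with a double zero. This is impossible for $l\ge3$. For
$l=2$ we have $\mathfrak n(U)=U$ on $Y_1$. So both orders of the limit space are
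at least two, which was also excluded above. This proves (i). \hfill$\square$

\begin{lemma}\label{L3}
We have $1\le k\le m-2d+3\le3$.
\end{lemma}
{\bf Proof.} If $k=0$, then $[V,V]\subset V$. But the orders $d-2$ and $d-1$
produce the order $2d-4\ge d$, which is not an order of $V$. So $k\ge1$.

Let $Y$ be the variety of planes $\Span(u,v)\subset E$ such that $[u,v]\in E$.
Fix $t\in J$. The $m$ equations $[u,v]^{(i)}(t)=0$, $0\le i<m$, are linear in
$u\wedge v$. They have no solution in $Y$, because $[u,v]$ is a nonzero element
of $E$. Hence $\dim Y\le m-1$.

By \eqref{VV}, $Y$ contains all planes $\Pi\subset V_\vartheta$. The map
$(\vartheta,\Pi)\mapsto\Pi$ has rank $2(d-2)+\dim\TT|_\Pi$, where $\TT|_\Pi$ is
the space of restrictions to $\Pi$. Therefore
$$
\dim\TT|_\Pi\le m-2d+3\qquad\mbox{for every plane }\Pi\subset V .
$$
We can always choose $\Pi$ with $\dim\TT|_\Pi\ge\min(k,2)$. This proves the lemma
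when $m\le2d-2$.

Let $m\ge2d-1$. If two linear maps $M_1,M_2$ satisfy $M_1v\wedge M_2v=0$ for all
$v$, then they are linearly dependent or have the same one-dimensional image. (To
see this, apply unique factorization to the coordinates, which are linear forms
in $v$.) So by Lemma \ref{L1}, for each subspace $\TT'\subset\TT$ there is $v$
with $\dim\TT'v\ge\min(\dim\TT',2)$. Choose such a vector $v_1$ for $\TT$, and
then $v_2$ for $\{M\in\TT:Mv_1=0\}$. For a plane $\Pi$ containing $v_1,v_2$ we
get $\dim\TT|_\Pi\ge\min(k,4)$. Since $m-2d+3\le3$, the lemma follows.
\hfill$\square$

\subsubsection{Proof of Theorem \ref{T2}}

We exclude three cases in turn.

\medskip
{\it Case 1: $\dim K\ge2$ and $K$ is constant on the fibres.} Below $\zeta$
denotes a vector field tangent to the fibres. By \eqref{mc}, $[K,K]\subset K$.
The space
$$
U=\{u\in V:\ [K,u]\subset V\}
$$
contains $K$ and is constant on the fibres. The equality $U=V$ means that
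$K\subset\mathfrak n(V)$. By Lemma \ref{L2}(ii) it cannot hold on an open set,
since $k\ge1$. It is a closed condition, so we can assume that $U\ne V$
everywhere.

If the derivative of $K_\vartheta$ in a direction $\xi$ is zero, then
$\xi g(\zeta)\in K$, and \eqref{mc} shows that $g(\xi)\in U$. By Lemma
\ref{L2}(i) such directions form a space of dimension at least $d-1$. Hence
$\dim U=d-1$, the map $\vartheta\mapsto K_\vartheta$ has rank one, and $U$
consists of the $g(\xi)$ with $\xi$ tangent to its level sets.

For such a field $\xi$ all three terms on the right in \eqref{mc} belong to $U$.
Thus $K\subset\mathfrak n(U)$. As $d-1\ge3$, the space $U$ is constant by Lemma
\ref{L2}(ii). Then $\xi g(\zeta)\in U\subset V$ for {\it every} $\xi$, and
\eqref{mc} gives $[K,V]\subset V$. So $U=V$, a contradiction.

\medskip
{\it Case 2: $K$ is not constant on the fibres.} We can assume that the
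derivative of $K$ along the fibres is nowhere zero. Suppose that a family $U$ is
constant on the fibres and contains $K$ as a hyperplane. Then $[K,K]\subset U$ by
\eqref{mc}. Two different values $K_1,K_2$ on the same fibre span $U$. Hence
$K_1\cap K_2\subset\mathfrak n(U)$ and
\begin{equation}\label{nU}
\dim\mathfrak n(U)\ge\dim U-2 .
\end{equation}
If $k=1$, we take $U=V$. Then $V$ is constant by Lemma \ref{L2}(ii), a
contradiction.

Let $k\ge2$. Lemmas \ref{L3} and \ref{L1} show that $r=d-1$, $L=E$ and $k=2$. So
$A=\tilde A$ and $N$ is a hyperplane in $V$. Choose a smooth
$v_0(\vartheta)\in V\setminus N$ and put $\TT_0=\{M\in\TT:\ M|_N=0\}$.

Suppose that $\TT_0=\TT$ on an open set. Let $M_1,M_2$ be the derivatives of $V$
in $\vartheta_1,\vartheta_2$. For a smooth $x(\vartheta)\in N$ we have
$\partial_ix=a_iv_0$ modulo $N$, with some functions $a_i$. The equality of the
mixed derivatives gives $a_1M_2v_0=a_2M_1v_0$. The vectors $M_1v_0,M_2v_0$ are
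independent, so $a_1=a_2=0$. Then $N$ is constant, and so is its $q$-orthogonal
complement $V$, which is false. Hence we can assume that $\dim\TT_0\le1$
everywhere.

Let $\Sigma:V\to\TT$ be the difference of the maps $A$ at two points of a fibre.
By (b), for $x\in N$ we have $\Sigma(x)\in\TT_0$ and
$\Sigma(v_0)x=\Sigma(x)v_0\in\TT_0v_0$. So $\Sigma(v_0)$ has rank at most one on
$N$, and by (a) it belongs to $\TT_0$. Thus $\Sigma$ takes its values in $\TT_0$.
On each fibre some $\Sigma$ is nonzero, hence $\dim\TT_0=1$.

It follows that $U=A^{-1}(\TT_0)$ is a smooth family of hyperplanes of $V$, which
is constant on the fibres and contains $K$. By \eqref{nU} and Lemma
\ref{L2}(i), the map $\vartheta\mapsto U_\vartheta$ has rank at most one. So at
every point there is a direction in which the derivative of $U$ is zero and the
derivative $M$ of $V$ is not. This $M$ has kernel $U$ and rank one. By (a),
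$U=N$. Therefore $\vartheta\mapsto N_\vartheta$ has rank at most one. The same
holds for $\vartheta\mapsto V_\vartheta$, which contradicts $k=2$.

\medskip
{\it Case 3: $\dim K\le1$.} By Lemma \ref{L3} we have $d=4$, $k=3$ and $m=8$. So
$L=E$, and by \eqref{N} each $V_\vartheta$ is a maximal isotropic subspace of an
eight-dimensional space. We complexify and use the following facts on triality
(see \cite{FH}, Section 20.3).
\begin{itemize}
\item The maximal isotropic subspaces form two families. Each family is
identified, equivariantly, with a nondegenerate quadric in
$\mathbb P(\mathbb S)$. Here $\mathbb S$ is an eight-dimensional half-spin
representation, and $\mathfrak{so}(E)\to\mathfrak{so}(\mathbb S)$ is an
isomorphism.
\item A linear space $\mathbb P^3$ on this quadric is of one of two types. It
consists either of all $V$ in the family which contain a given isotropic vector,
or of all $V$ with $\dim(V\cap U)=3$, where $U$ is a given member of the other
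family.
\end{itemize}

Consider the variety of maximal isotropic $V$ with $[V,V]\subset E$. Some
irreducible component $Y$ of it contains $V_\vartheta$ for all $\vartheta$ in an
open set. Then $\dim Y\ge3$.

For a linear functional $\nu$ on $E+[E,E]$ which vanishes on $E$, define
$\Lambda_\nu\in\mathfrak{so}(E)$ by
$$
q(\Lambda_\nu u,v)=\nu([u,v]).
$$
By \eqref{ord}, $[E,E]$ contains functions of orders $8,\ldots,12$ at $t$. Hence
the operators $\Lambda_\nu$ form a space of dimension at least five. For
$V\in Y$ the space $\Lambda_\nu V$ is $q$-orthogonal to $V$, so it lies in $V$.
Thus the points of $Y\subset\mathbb P(\mathbb S)$ are common eigenvectors of all
$\Lambda_\nu$. Since $Y$ is irreducible, they lie in one common eigenspace
$\mathbb S_0$.

If $\dim\mathbb S_0\ge5$, then $\mathbb S_0$ is not isotropic, and all the
eigenvalues on it are zero. The $\Lambda_\nu$ are then alternating forms on
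$\mathbb S/\mathbb S_0$. Such forms make up a space of dimension at most three,
which is too small. Hence $\dim\mathbb S_0=4$, and $Y=\mathbb P(\mathbb S_0)$ is
a linear $\mathbb P^3$ on the quadric.

If $Y$ is of the first type, all its members lie in one hyperplane of $E$. This
contradicts the minimality of $m$. Let $Y$ be of the second type. Take $u\in U$
of order $i\ge3$ at $t$, and let $E_u$ be the hyperplane $q$-orthogonal to $u$.
For an isotropic $w\in E_u\setminus U$ the space
$$
\{x\in U:\ q(x,w)=0\}+\mathbb Cw
$$
belongs to $Y$ and contains $u$ and $w$. Such vectors $w$ span $E_u$, so
$[u,E_u]\subset E$. But $E_u$ has seven of the orders $0,\ldots,7$. It has an
order $j\in\{6,7\}$, which we use if $i\le5$, and an order $j\in\{4,5\}$, which
we use if $i\ge6$. By \eqref{ord} we get an element of $E$ of order
$i+j-1\ge8$. This last contradiction proves Theorem \ref{T2}. \hfill$\square$

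\subsection{Discussion}

Condition ${\cal ND}$ cannot be omitted. Take $d$ nonzero smooth vector fields on
$\RR$ with disjoint compact supports, and apply their flows at the times
$\vartheta_1,\ldots,\vartheta_d$ to a Gaussian variable. The flows commute, so
$V_\vartheta$ is constant and \eqref{crit} holds with $C=0$ for any $d$.

Some restriction on the estimator is also needed. If $\vartheta$ is estimated
efficiently from one half of the sample, then $\eta_n$ converges to a Brownian
bridge for every regular family. This is the half-sample device \cite{Dur76}.
Such an estimator does not treat the observations symmetrically and is not of the
form \eqref{ral}.

For $d=2$ and $d=3$ we have the criterion and the examples, but not an explicit
list of all families. A simple necessary condition is that the spaces
$V_\vartheta$ together span at most $2d$ dimensions. For instance, for the
generalized Pareto family with shape $\kappa<1/2$ the space $V_\vartheta$
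contains $(1-t)^{1-\kappa}-(1-t)$. These functions span an infinite dimensional
space, so no estimator of the form \eqref{ral} makes $\eta_n$ APF.

\section{Ergodic Diffusion Processes}

We return to the model \eqref{sde}. Suppose that the process is stationary and
that for every $\vartheta$ the following condition holds.

\medskip
${\cal D}.$ {\it The function $\sigma$ is continuous and positive, the functions
$S(\vartheta,\cdot)$ and $\sigma^{\pm1}$ have polynomial majorants, and
$$
xS(\vartheta,x)+\sigma(x)^2\le {\rm const}\,(1+x^2),\qquad
\limsup_{|x|\to\infty}\ \sgn(x)\,\frac{S(\vartheta,x)}{\sigma(x)^2}<0 .
$$
The function $F$ is continuously differentiable in $(\vartheta,x)$, and the
functions $g_j'(\vartheta,\cdot)$ are continuous and locally of bounded variation
on $(0,1)$.}
\medskip

Let $\hat F_T(x)=T^{-1}\int_0^T\1_{\{X_t<x\}}\,{\rm d}t$. As in \cite{Kut13}, we
allow a continuous normalizing factor $c(\vartheta)>0$ and put
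$$
\eta_T(t)=c(\hat\vartheta_T)\,\sqrt T\left(\hat F_T\big(Q(\hat\vartheta_T,t)\big)-t\right).
$$

\begin{proposition}\label{P2}
Let ${\cal D}$ hold and let $\hat\vartheta_T$ be any $\sqrt T$-consistent
estimator. Suppose that the finite dimensional distributions of $\eta_T$ have
limits which do not depend on $\vartheta$. Then the laws of
$\int_0^{X_0}\sigma(x)^{-1}{\rm d}x$ belong to one shift-scale family. For
constant $\sigma$ this means that, for some functions $S_0$ and $\alpha$,
$$
S(\vartheta,x)=c(\vartheta)\,S_0\big(c(\vartheta)(x-\alpha(\vartheta))\big)
\qquad\mbox{for almost all }x .
$$
\end{proposition}
{\bf Proof.} Put $a(\vartheta,t)=\sigma(x)f(\vartheta,x)$ at $x=Q(\vartheta,t)$.
We use two known facts (see \cite{Kut04} and Section 2 of \cite{Kut13}). The
finite dimensional distributions of $\sqrt T(\hat F_T(Q(\vartheta,t))-t)$
converge to those of
$$
\eta^0(t)=2\int_0^1\frac{st-s\wedge t}{a(\vartheta,s)}\,{\rm d}w(s),
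$$
where $w$ is a Wiener process. Further, the empirical density $\hat f_T=\hat F_T'$
satisfies $T\,\Ex_\vartheta|\hat f_T(x)-f(\vartheta,x)|^2\le{\rm const}$.

The second fact gives the equicontinuity in probability of $\sqrt T(\hat F_T-F)$
on bounded intervals. Hence the analogue of \eqref{exp} holds locally uniformly
in $t$. Along a subsequence we obtain
$$
\eta_T\Longrightarrow c(\vartheta)\Big(\eta^0-\sum_{j=1}^du_j\,g_j\Big)
$$
with some random variables $u_j$. The limit is continuously differentiable, and
${\rm d}(\eta^0)'(t)=2a(\vartheta,t)^{-1}{\rm d}w(t)$. The functions $g_j'$ do not
contribute to the quadratic variation. So on $[t_1,t_2]\subset(0,1)$ the
derivative of the limit has the quadratic variation
$$
4c(\vartheta)^2\int_{t_1}^{t_2}\frac{{\rm d}t}{a(\vartheta,t)^2},
$$
whatever the estimator is. This number is determined by the law of the limit.
Therefore $c(\vartheta)/a(\vartheta,t)$ does not depend on $\vartheta$.

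But $1/a(\vartheta,t)$ is the derivative of the quantile function of
$\int_0^{X_0}\sigma(x)^{-1}{\rm d}x$. Hence this quantile function has the form
$\alpha_0(\vartheta)+Q_0(t)/c(\vartheta)$. For constant $\sigma$ it remains to use
the equality $S=\sigma^2f'/(2f)$. \hfill$\square$

\medskip
{\bf Remark.} The models of \cite{NZ} and \cite{Kut13} are of this form. In the
second one $S_0(x)=-\sgn(x)|x|^\gamma$ and $c(\vartheta)=\beta^{1/(\gamma+1)}$.
Proposition \ref{P2} does not require asymptotic linearity, so for the empirical
distribution function of a diffusion even the half-sample device gives no further
models.

\end{document}
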